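# The complexity of the competitive uncapacitated lot-sizing game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the uncapacitated lot-sizing game of Carvalho, Pedroso, Telha and Van Vyve, producers with set-up and variable costs meet in a linear Cournot market in each of $T$ periods. A pure Nash equilibrium always exists. Polynomial algorithms were known for a single period and for instances lacking one of the two kinds of cost. The general case was left open.

For positive costs and binary-encoded data, we prove that finding a pure equilibrium is PLS-complete, even if every firm has variable cost $T+1-t$ in period $t$. For every fixed $T$, we compute an exact pure equilibrium in polynomial time, with any number of firms and with inventory costs. We also show that selecting an optimal pure equilibrium is NP-hard when there are no variable costs.

**Keywords:** Cournot competition; Lot-sizing; Pure Nash equilibria; PLS-completeness.

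## 1 Introduction

**The lot-sizing game.** A producer who pays a fixed charge for each production run must decide when to produce and how much to store. If several producers sell the same good, these decisions interact through prices. Carvalho, Pedroso, Telha and Van Vyve [4] study this situation as the uncapacitated lot-sizing game (ULSG). They show that it has a potential, and hence a pure Nash equilibrium (pNE).

**The open questions.** The algorithms of [4] find a pNE in polynomial time when there is one period, when set-up costs vanish, or when variable and inventory costs vanish. That paper asks whether a pNE can be found efficiently in general. It also asks whether an optimal pNE can be found efficiently in the absence of variable costs.

**Contributions and organization of the paper.** We settle the complexity of both problems, and extend tractability from one period to any fixed number of periods. Section 2 discusses earlier work, Section 3 defines the model, and Section 4 bounds the gain from a deviation.

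Section 5 proves that finding a pNE is PLS-complete, even when firms differ only in their set-up costs (Theorem 1). Section 6 finds an exact pNE for $m$ firms with positive costs in time $(mT)^{O(T)}$ times a polynomial in the input length (Theorem 2). Section 7 treats stationary costs, a fixed number of firms, and equilibrium selection (Theorem 3). Section 8 concludes. Both hardness proofs use exponentially large numbers.

## 2 Literature Review

Pedroso and Smeers [12] computed equilibria of a lot-sizing game by iterated best responses. The theory of the ULSG was developed in [4], which is the closest earlier work. General methods for integer programming games and finite games, such as those of Carvalho, Lodi and Pedroso [3] and Crönert and Minner [5], have since been applied to lot-sizing. They do not give polynomial time bounds. We know of no earlier resolution of the two questions above.

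For Cournot competition in several markets, Abolhassani *et al.* [1] and Harks and Timmermans [8] give polynomial algorithms. Hajiaghayi and Mahdavi [7] locate thresholds between tractability and PPAD-hardness for polynomial demand. These results concern convex production costs, which excludes set-up costs.

Fabrikant, Papadimitriou and Talwar [6] proved PLS-completeness for congestion games. Skopalik and Vöcking [14] extended it to approximate equilibria. Caragiannis *et al.* [2, Theorem 5.1] obtained this with two players per resource, and Scheder and Tantow [13] gave a proof through lexicographic satisfiability. Our Lemma 2 is a variant of these results. It borrows the multiple circuit copies of Krentel [11] and the controller and circuit locking of [14]. The new step in Section 5 is the realization of such a game by lot-sizing firms, whose schedules are unrestricted and whose sales are continuous.

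Section 6 uses rounded dynamic programming in the manner of Ibarra and Kim [9]. It proceeds from large scales to small ones, as does the approximation algorithm of [2]. It reaches an exact equilibrium by exploiting a multi-period form of the gap between entry and exit prices in [4, conditions (8) and (9)].

## 3 Preliminaries

**The game model.** There are $m$ firms and $T$ periods. Firm $p$ chooses set-ups $y_t^p\in\{0,1\}$ and nonnegative production $x_t^p$, sales $q_t^p$ and inventories $h_t^p$. The constraints are $x_t^p+h_{t-1}^p=q_t^p+h_t^p$, $h_0^p=h_T^p=0$, and $x_t^p=0$ whenever $y_t^p=0$. Writing $z^+=\max(z,0)$, the firm maximizes

$$\sum_{t=1}^T\Big[\Big(a_t-b_t\sum_i q_t^i\Big)^+q_t^p-C_t^px_t^p-F_t^py_t^p-H_t^ph_t^p\Big].$$

A pNE is a profile in which no firm can raise its profit by changing its own variables. All data are rational and written in binary, with $a_t,b_t,F_t^p>0$ and $H_t^p\ge0$. We assume $C_t^p>0$ except in Section 7.3. The basic model of [4] has $H=0$.

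**Complexity background.** The class PLS consists of local search problems in which an initial solution, the objective value, and an improving neighbor (if any) are computable in polynomial time. A reduction maps instances forward and solutions backward in polynomial time. Johnson, Papadimitriou and Yannakakis [10] proved the following problem PLS-complete.

**Problem:** FLIP.
**Instance:** A Boolean circuit computing bits $V_1(\xi),\dots,V_r(\xi)$ from $\xi\in\{0,1\}^n$.
**Task:** Find $\xi$ such that changing one bit cannot increase $V(\xi)=\sum_l2^lV_l(\xi)$.

## 4 Basic Properties

A *schedule* is a set $Z$ of set-up periods. A *plan* $Y=(Y^1,\dots,Y^m)$ gives each firm a schedule, and $F(Y)$ denotes its total set-up cost. The *unit cost* of firm $p$ in period $t$ is

$$c_t^p(Z)=\min\Big(\{a_t\}\cup\Big\{C_\tau^p+\sum_{j=\tau}^{t-1}H_j^p:\ \tau\in Z,\ \tau\le t\Big\}\Big).$$

The value $a_t$ represents a firm that cannot sell profitably.

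For a market with intercept $a$ and unit costs $c\in(0,a]^m$, put

$$f_c(z)=z+\sum_p(z-c^p)^+-a.$$

This function is continuous, with slopes between $1$ and $m+1$. It has a unique zero $P(c)\in[a/(m+1),a]$, and

$$|z-P(c)|\le|f_c(z)|\le(m+1)\,|z-P(c)|.\tag{1}$$

We call $P(c)$ the *price* and $u^p(c)=(P(c)-c^p)^+$ the *margin* of $p$.

A plan determines cost vectors $c_t(Y)$, prices $P_t(Y)$ and margins $u_t^p(Y)$. It *induces* the profile in which $p$ sets up on $Y^p$ and sells $q_t^p(Y)=u_t^p(Y)/b_t$, supplied from cheapest available periods. Define

$$R_t^p=a_t-\sum_{i\ne p}u_t^i(Y)=P_t(Y)+u_t^p(Y),$$

$$\pi^p(Z;Y)=\sum_t\frac{\big((R_t^p-c_t^p(Z))^+\big)^2}{4b_t}-\sum_{t\in Z}F_t^p.\tag{2}$$

The next statement is essentially Propositions 1–3 of [4].

**Proposition 1** *Every pNE is induced by its plan. A plan $Y$ induces a pNE if and only if $\pi^p(Z;Y)\le\pi^p(Y^p;Y)$ for all $p$ and $Z$.*

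**Proof.** Fix the schedule of a firm and the sales of its rivals. Its problem separates over periods. In a period with unit cost $c>0$ it maximizes $((R-bq)^+-c)q$, where $R=a-b\sum_{i\ne p}q^i$. The unique maximizer is $q=(R-c)^+/(2b)$, with value $((R-c)^+)^2/(4b)$.

With $z=R-bq$, this optimality condition is equivalent to $bq=(z-c)^+$. It holds for all firms exactly when $z$ is the price defined above and the sales are the induced ones. Thus (2) is the best profit available with schedule $Z$ against these sales. □

The potential of [4], expressed through unit costs, is

$$\Phi(Y,q)=\sum_t\Big[\sum_p(a_t-c_t^p(Y^p))q_t^p-\frac{b_t}2\sum_p(q_t^p)^2-\frac{b_t}2\Big(\sum_pq_t^p\Big)^2\Big]-F(Y).$$

Let $\Gamma(Y)=\Phi(Y,q(Y))$. Substitution gives $\Gamma(Y)=\Lambda(P(Y),Y)$, where

$$\Lambda(z,Y)=\sum_t\frac{(a_t-z_t)^2+\sum_p\big((z_t-c_t^p(Y^p))^+\big)^2}{2b_t}-F(Y).$$

The derivative of $\Lambda$ in $z_t$ is $f_{c_t(Y)}(z_t)/b_t$, and $f$ has slope at least $1$. Integrating from $P_t(Y)$ yields

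$$\Gamma(Y)\le\Lambda(z,Y)\le\Gamma(Y)+\sum_t\frac{f_{c_t(Y)}(z_t)^2}{2b_t}.\tag{3}$$

Each price is the average of $a_t$ and at most $m$ unit costs. We can therefore compute an integer $Q>0$ of polynomial bit length such that $Q\,\Gamma(Y)$ is an integer for every $Y$.

**Lemma 1** *Let $Y'$ arise from $Y$ by replacing $Y^p$ with $Z$. Then*

$$\pi^p(Z;Y)-\pi^p(Y^p;Y)\le\Gamma(Y')-\Gamma(Y)-\sum_t\sum_{i\ne p}\frac{(u_t^i(Y')-u_t^i(Y))^2}{2b_t}.$$

**Proof.** Obtain $\hat q$ from $q(Y)$ by giving $p$ its best sales for schedule $Z$. The terms of $\Phi$ involving $p$ are $\sum_t(R_t^p-c_t^p-b_tq_t^p)q_t^p$ minus its set-up costs. So the left side equals $\Phi(Y',\hat q)-\Gamma(Y)$.

At $q(Y')$, the derivative of $\Phi(Y',\cdot)$ in $q_t^i$ is $P_t-c_t^i-u_t^i$, evaluated at $Y'$. This is nonpositive, and it is zero when $q_t^i(Y')>0$. Expanding the quadratic gives

$$\Phi(Y',\hat q)\le\Gamma(Y')-\sum_{t,i}\frac{b_t}2\big(\hat q_t^i-q_t^i(Y')\big)^2.$$

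Drop the terms with $i=p$. □

## 5 The General Case

**Theorem 1** *Finding a pNE of the ULSG is PLS-complete. This holds even with no inventory costs, positive integer set-up costs, and $C_t^p=T+1-t$ for all $p$ and $t$.*

For membership, take plans as solutions and $Q\,\Gamma$ as the objective. Best responses are computable in polynomial time by dynamic programming [4, Lemma 1 and Proposition 6]. By Lemma 1, a profitable best response gives a plan with larger $\Gamma$. If there is none, Proposition 1 gives a pNE.

For hardness, there is an obstacle. An incumbent faces rivals who have already reduced their sales, whereas an entrant does not. The loss caused by a competitor therefore differs by a constant factor between the two situations. We reduce from a problem that is insensitive to such factors.

### 5.1 Conflict games

A *conflict game* has finitely many agents, each with an explicit list of options. A *conflict* is a pair of options of two different agents, together with a positive integer *rank* written in unary. A *state* selects one option per agent, and a conflict is *active* if both its options are selected.

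The *burden* of an agent is the largest rank of an active conflict involving it, or $0$ if there is none. A state is *stable* if no agent can lower its burden by changing its option. A rank can also be attached to a single option, by pairing it with an extra agent that has only one option.

**Lemma 2** *FLIP reduces to finding a stable state of a conflict game.*

**Proof.** Assume $n\ge2$. A *view* is a pair $v=(i,\sigma)$ with $1\le i\le n$ and $\sigma\in\{0,1\}$. Let $\xi^v$ be $\xi$ with bit $i$ set to $\sigma$.

For each view $v=(i,\sigma)$, build a separate polynomial-size circuit $\mathcal N_v$ of two-input gates that does not read $\xi_i$. It has a gate computing $V_l(\xi^v)$ for each $l$. For each view $w\ne v$ and each $k\le r$, it also has a gate $I_{v,w,k}$. This gate equals $1$ exactly when $V((\xi^v)^w)>V(\xi^v)$ and $k$ is the most significant position where the two values differ.

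*Agents.* The agents are ordered as follows. Some options carry *requirements* on earlier agents.

1. Agents $X_1,\dots,X_n$ have options $0,1$ and *show* the chosen bit. Their choices form $\xi$.
2. The gates follow in topological order. A gate may choose $\bot$, which shows nothing. It may also choose $(\alpha,\alpha')\in\{0,1\}^2$, which requires its inputs to show $\alpha$ and $\alpha'$. It is then *defined* and shows the corresponding output.
3. A controller has options $\mathrm{clear}(v)$, $\mathrm{invite}(v,w,k)$ and $\mathrm{move}(v,w,k)$. For $v=(i,\sigma)$, the last two require $X_i$ to show $\sigma$ and $I_{v,w,k}$ to show $1$.
4. Each of $L_1,\dots,L_r$ chooses "off" or a view. The choice $L_l=v$ requires gate $V_l$ of $\mathcal N_v$ to show $1$, and requires the controller to *admit* this choice.

The option $\mathrm{clear}(v)$ admits only $v$, for all $L_l$. The option $\mathrm{invite}(v,w,k)$ admits $v$ for all $L_l$, and also $w$ for $L_k$. The option $\mathrm{move}(v,w,k)$ admits $v$ and $w$ for all $L_l$.

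*Conflicts.* With $v=(i,\sigma)$, include the following conflicts.

| Options | Rank |
|---|---|
| a gate at $\bot$ | $1$ |
| $\mathrm{clear}(v)$ | $1$ |
| $\mathrm{clear}(v)$ and a defined gate outside $\mathcal N_v$ | $2$ |
| $\mathrm{clear}(v)$ and $X_i=1-\sigma$ | $2$ |
| $\mathrm{move}(v,w,k)$ | $3$ |
| $\mathrm{move}(v,w,k)$ and $L_l=v$, for any $l$ | $3k+1$ |
| $\mathrm{invite}(v,w,k)$ and $L_k=w$ | $3k+2$ |
| $L_k=\text{off}$ | $3k+3$ |

Encode each requirement by conflicts with the options it forbids. If $A$ agents are listed above, the requirements of the $j$th have rank $3r+4+A-j$. The game has polynomial size.

*Stable states.* Fix a stable state. All requirements of selected options hold. Otherwise, an agent with a violated requirement could switch to an option without requirements, which every agent has. It would then meet only conflicts from the table and requirements of later agents, all of smaller rank. In particular, defined gates show their correct values on $\xi$.

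Moreover, all gates of $\mathcal N_w$ are defined unless the controller is at $\mathrm{clear}(v)$ with $v\ne w$. Indeed, no current requirement concerns a gate at $\bot$. The first such gate could therefore copy its inputs and reach burden $0$.

There are three cases. None of the switches below violates a requirement.

*The controller is at $\mathrm{move}(v,w,k)$.* Then $\xi^v=\xi$, $V_k(\xi)=0$, $V_k(\xi^w)=1$, and $V_l(\xi)=V_l(\xi^w)$ for $l>k$. Suppose $L_l=v$, so that its burden is $3k+1$. Since $V_l(\xi)=1$, we have $l\ne k$. If $l>k$, switching to $w$ gives burden $0$. If $l<k$, switching off gives burden $3l+3\le3k$. Hence no $L_l$ is at $v$. The controller can now switch to $\mathrm{clear}(w)$ and lower its burden from $3$ to at most $2$, a contradiction.

*The controller is at $\mathrm{invite}(v,w,k)$.* The same relations hold, so $L_k\ne v$. If $L_k$ is off, switching to $w$ lowers its burden from $3k+3$ to $3k+2$. If $L_k=w$, the controller can switch to $\mathrm{move}(v,w,k)$ and lower its burden from $3k+2$ to at most $3k+1$. Both contradict stability.

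*The controller is at $\mathrm{clear}(v)$, with $v=(i,\sigma)$.* Every $L_l$ is off or at $v$. No gate outside $\mathcal N_v$ is defined, since the last such gate could switch to $\bot$ and lower its burden from $2$ to $1$. Thus no current requirement concerns $X_i$, and stability forces $X_i=\sigma$. So $\xi^v=\xi$.

If $\xi$ were not a solution of FLIP, some $I_{v,w,k}$ would show $1$. The controller could then switch to $\mathrm{invite}(v,w,k)$ and lower its burden from $1$ to $0$. Therefore $\xi$ solves FLIP. □

### 5.2 From conflicts to production schedules

Each agent becomes a firm. Large markets with almost fixed sales force it to produce periodically, through the classical economic order quantity trade-off. The phase of its cycle encodes its option. Two firms meet in a niche market exactly when their options conflict.

**Construction.** Take a conflict game with $m$ agents. Choose distinct, polynomially bounded primes $k_p$, each at least the number of options of agent $p$. After duplicating options together with their conflicts, we may assume that the options of $p$ are the residues modulo $k_p$. Stable states of this game project to stable states of the original one.

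Number the conflicts $e=1,\dots,E$, and set

$$\omega_e=(2E)^{\operatorname{rank}(e)},\qquad\Omega=\sum_e\omega_e,\qquad D=54\,\Omega+4,$$

$$\kappa=\max_pk_p,\qquad N=(E+2)\kappa^2,\qquad T=3N,\qquad\beta=T^3.$$

*Stage* $s\in\{0,\dots,N-1\}$ consists of periods $3s+1,3s+2,3s+3$. Suppose $e$ joins option $\alpha$ of $p$ and option $\alpha'$ of $p'$. By the Chinese remainder theorem, choose a stage $s_e$ with

$$e\kappa^2\le s_e<(e+1)\kappa^2,\qquad s_e\equiv\alpha\pmod{k_p},\qquad s_e\equiv\alpha'\pmod{k_{p'}}.$$

All firms have variable costs $C_t=T+1-t$ and no inventory costs. The markets are as follows.

- In each *bulk* period $t=3s+3$, put $a_t=(m+1)D\beta$ and $b_t=\beta$.
- In each *niche* period $t=3s_e+2$, put $a_t=C_t+1$ and $b_t=1/(144\,\omega_e)$.
- In all other periods, put $a_t=C_t$ and $b_t=1$. No profit is possible there.

Fix a firm $p$, and write $k=k_p$ and $\lambda(s)=(k-s)^+$. Let $\chi(s)=1$ if $s=s_e$ for a conflict $e$ involving $p$, and $\chi(s)=0$ otherwise. Note that $\chi(s)=0$ if $s<k$ or $s>N-k$.

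The *designated* period of $p$ in stage $s$ is $3s+1+\chi(s)$. Its set-up cost is $1$ if $s=0$. For $s\ge1$ it is

$$\frac{3D}2\big(k^2-\lambda(s)^2-\lambda(N-s)^2\big)+\begin{cases}Dk+36\,\omega_e&\text{if }\chi(s)=1\text{ and }s=s_e,\\0&\text{if }\chi(s)=0.\end{cases}\tag{4}$$

This is a positive integer, because at most one of the two values of $\lambda$ is nonzero and both are below $k$. Every other period has a prohibitive set-up cost, namely an integer exceeding $\sum_ta_t^2/(4b_t)$. The construction takes polynomial time.

**Proof of Theorem 1.** Let $Y$ be the plan of any pNE. We extract a stable state.

*Step 1: admissible schedules.* No firm pays a prohibitive cost, since its profit would be negative. Every firm sets up in period 1. Otherwise, since $R_3^p\ge P_3\ge D\beta$, adding that set-up would gain at least $(D\beta-T)^2/(4\beta)-1>0$.

Call a schedule of $p$ *admissible* if it contains period 1 and only designated periods. Describe it by its stages $0=\ell_0<\dots<\ell_J$, and put $\ell_{J+1}=N$ and $g_j=\ell_{j+1}-\ell_j$. We evaluate $\pi^p(Z;Y)$ for admissible $Z$. Below, a constant is a quantity independent of $Z$.

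*Step 2: bulk periods.* Under $Y$, all unit costs in a bulk period lie in $[1,T]$, and the price is at least $D\beta>T$. Hence $P_t=D\beta+\sum_ic_t^i/(m+1)$. It follows that $R_t^p=2P_t-c_t^p(Y^p)=2D\beta+\rho_t$ with $-T\le\rho_t\le2T$. With unit cost $c=c_t^p(Z)\in[1,T]$, the period contributes

$$D^2\beta+D\rho_t-Dc+\frac{(\rho_t-c)^2}{4\beta}$$

to (2). The last term lies in $[0,1/T]$.

The sum of $c_t^p(Z)$ over bulk periods is

$$\sum_{j=0}^Jg_j\big(3(N-\ell_j)-\chi(\ell_j)\big)=\frac32N^2+\sum_{j=0}^J\Big(\frac32g_j^2-\chi(\ell_j)g_j\Big).$$

Multiply this by $D$ and add the set-up costs, leaving aside the charges $36\,\omega_e$ in (4). Since $\sum_jg_j=N$ and $\lambda(N)=0$, the result is a constant plus $D\sum_{j=0}^J\Delta(\ell_j,\ell_{j+1})$, where

$$\Delta(s,s')=\frac32\Big[(s'-s-k)^2-\lambda(s')^2-\lambda(N-s)^2\Big]-\chi(s)(s'-s-k).$$

*Step 3: periodic schedules.* Consider $0\le s<s'\le N$.

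- If $s'<k$, then $\Delta=\frac32[(k-s'+s)^2-(k-s')^2]$. This is zero for $s=0$ and at least $3/2$ otherwise.
- If $s>N-k$, then $\Delta=\frac32[(k-s'+s)^2-(k-N+s)^2]$. This is zero for $s'=N$ and at least $3/2$ otherwise.
- In the remaining case, $\Delta=\frac32d^2-\chi(s)d$ with $d=s'-s-k$. This is zero for $d=0$ and at least $1/2$ otherwise.

Call an admissible schedule *periodic* if it consists of stage 0 and all stages in one residue class modulo $k$. The three cases show that $\sum_j\Delta(\ell_j,\ell_{j+1})$ is zero for the $k$ periodic schedules, and at least $1/2$ for every other admissible schedule.

*Step 4: niche periods.* In the niche period of $e$, a firm has unit cost $a_t-1$ if it sets up in that period, and $a_t$ otherwise. Only the two firms of $e$ can set up there.

Suppose $p$ is one of them and $Z$ contains this period. Under $Y$, its rival has margin $0$ if it does not set up there, $1/2$ if it alone does, and $1/3$ if both do. The contribution to (2) is respectively $36\,\omega_e$, $9\,\omega_e$ or $16\,\omega_e$. After the charge $36\,\omega_e$, this becomes $0$, $-27\,\omega_e$ or $-20\,\omega_e$.

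*Step 5: stability.* Let $\mathcal A(Z)$ be the set of conflicts of $p$ whose niche period lies both in $Z$ and in the rival's schedule under $Y$. We have shown that

$$\pi^p(Z;Y)=K_p-D\sum_j\Delta(\ell_j,\ell_{j+1})-\sum_{e\in\mathcal A(Z)}\gamma_e\omega_e+\eta(Z),$$

where $K_p$ is constant, $\gamma_e\in\{20,27\}$ and $0\le\eta(Z)\le1$.

A periodic schedule earns at least $K_p-27\Omega$. Any other admissible schedule earns at most $K_p-D/2+1=K_p-27\Omega-1$. So all schedules in $Y$ are periodic, and their residues define a state. For periodic $Z$, the set $\mathcal A(Z)$ consists exactly of the conflicts of $p$ that would be active if $p$ selected the residue of $Z$.

Suppose $p$ has burden $j\ge1$ and can lower it. Its current profit is at most $K_p-20(2E)^j+1$. The schedule for the better option earns at least

$$K_p-27E(2E)^{j-1}=K_p-13.5\,(2E)^j,$$

which is larger. This contradicts Proposition 1. The state is therefore stable, and Lemma 2 completes the proof. □

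## 6 Fixed Number of Periods

The obstacle met in Section 5 now helps. By Lemma 1, a deviation that substantially changes a rival's margin can be profitable only if it substantially increases $\Gamma$. Approximate maximization of $\Gamma$ thus rules out such deviations exactly. We rule out the remaining deviations at successively finer scales.

The case $m=1$ is a best-response problem, so assume $m\ge2$. In this section, put $n=mT+1$ and $M=3n^4$.

### 6.1 Cells of one market

Fix a period and omit its index. All possible unit costs belong to a set $\mathcal V\subset(0,a]$ of at most $n$ values. Let $\delta>0$.

Two vectors $c,c'\in\mathcal V^m$ are *$\delta$-adjacent* if they differ in just one coordinate $p$ and $|u^i(c)-u^i(c')|\le\delta$ for all $i\ne p$. Suppose also that some $i\ne p$ has margin above $\delta$ in one of the two vectors. Its margin is then positive in both. Together with $P+\sum_iu^i=a$, this gives

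$$|P(c')-P(c)|\le\delta,\qquad|u^p(c')-u^p(c)|\le m\delta.\tag{5}$$

A *box* is a product of $m$ subsets of $\mathcal V$. It is *$\delta$-narrow* with *center* $P^\circ$ if the following hold:

- $|P(c)-P^\circ|\le M\delta$ throughout the box;
- each factor has diameter at most $M\delta$ or is contained in $[P^\circ-M\delta,\infty)$.

A box contained in a narrow box is narrow with the same center. Finally, let $c_{(1)}\le c_{(2)}$ be the two smallest entries of $c$, and put

$$\mu(c)=(a+c_{(1)}-2c_{(2)})^+.$$

**Lemma 3** *Given $\bar c\in\mathcal V^m$ and a rational $\delta>0$, one can compute in polynomial time a description of a set containing $\bar c$, called its $\delta$-cell, with these properties.*

*(a) Every vector $\delta$-adjacent to a member of the cell belongs to the cell.*

*(b) The intersection of this cell with any list of other cells, of arbitrary scales, is a union of at most $mn$ $\delta$-narrow boxes. The boxes and their centers are computable in polynomial time.*

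**Proof.** Put $h=(m+1)\delta$ and $g=(n+2)h$.

*Case 1: at least two margins at $\bar c$ are $ng$ or more.* Let $\bar P=P(\bar c)$. One of the $n+1$ intervals $(\bar P-(j+1)g,\bar P-jg]$, $0\le j\le n$, contains no point of $\mathcal V$. Call it $(\theta-g,\theta]$, so that $\bar P-ng\le\theta\le\bar P$. Firms with $\bar c^p\le\theta$ are *core* firms. There are at least two.

Split the sorted set $\mathcal V$ into *clusters* at every gap larger than $h$. Each cluster has diameter at most $nh$ and lies on one side of $(\theta-g,\theta]$. The cell is the box that confines each core firm to its cluster and every other firm to costs above $\theta$.

For $c$ in this box, comparison with $f_{\bar c}(\bar P)=0$ term by term gives $|f_c(\bar P)|\le mng\le M\delta$. By (1), the box is narrow with center $\bar P$. Also $f_c(\theta-nh)\le f_{\bar c}(\theta)\le0$, so

$$P(c)\ge\theta-nh.$$

Every core firm therefore has margin at least $g-nh=2h$.

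Let $c'$ be $\delta$-adjacent to $c$, differing at $p$. There is a core firm other than $p$, so (5) applies. If $p$ is core, its margin stays positive because $2h>m\delta$. Its cost then changes by at most $(m+1)\delta=h$ and stays in its cluster. If $p$ is not core and $c'$ leaves the box, then $c'^p\le\theta-g$. This gives

$$u^p(c')-u^p(c)\ge(P(c)-\delta-\theta+g)-(P(c)-\theta+nh)=2h-\delta>m\delta,$$

contradicting (5). Thus (a) holds.

*Case 2: the second largest margin at $\bar c$ is below $ng$.* For any $c$, order the margins as $u_{(1)}\ge\dots\ge u_{(m)}$. Then

$$\mu(c)=2u_{(2)}+\sum_{j\ge2}u_{(j)}\le(m+1)u_{(2)}.\tag{6}$$

If $u_{(2)}>0$, the identity follows by substituting $c_{(j)}=P-u_{(j)}$ for $j=1,2$. If $u_{(2)}=0$, then $c_{(2)}\ge P=(a+c_{(1)})/2$ and both sides vanish.

On $\delta$-adjacent vectors, $\mu$ changes by at most $mh$. Indeed, when (5) applies, each ordered margin changes by at most $m\delta$, and (6) gives the bound. Otherwise $u_{(2)}\le\delta$ at both vectors, so both values of $\mu$ lie in $[0,h]$.

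The function $\mu$ takes at most $n^2$ values. Hence there is a $\theta$ such that $(\theta,\theta+mh]$ contains none of them and

$$\mu(\bar c)\le\theta\le(m+1)ng+n^2mh\le M\delta.$$

The cell is $\{c:\mu(c)\le\theta\}$, and it satisfies (a). It is the union, over firms $p$ and values $v\in\mathcal V$, of the boxes

$$c^p=v,\qquad c^i\ge\max\{v,(a+v-\theta)/2\}\quad(i\ne p).\tag{7}$$

On such a box, $f_c((a+v-\theta)/2)\le0\le f_c((a+v)/2)$. The box is therefore narrow with center $(a+v)/2$.

For (b), an intersection of cells from Case 1 is a box. An intersection of cells from Case 2 is the one with the smallest $\theta$, and each box (7) shrinks as $\theta$ decreases. The whole intersection is thus a union of at most $mn$ boxes, each contained in a narrow box of the given cell. □

### 6.2 The algorithm

**Lemma 4** *Let $\varepsilon>0$. For each $t$, let $B_t$ be a $\delta_t$-narrow box with a given center, where $\delta_t^2\le8b_t\varepsilon$. Among plans with $c_t(Y)\in B_t$ for all $t$, one can maximize $\Gamma$ within additive error $\varepsilon/2$, or determine that no such plan exists. The time is $(mT)^{O(T)}$ times a polynomial in the length of the data.*

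**Proof.** The boxes restrict each firm separately. List the at most $2^T$ allowed schedules of each firm, and stop if a list is empty.

Put $K=3T(2m+1)$ and $\eta_t=\delta_t/K$. Try all vectors $z$ with $z_t=P_t^\circ+j_t\eta_t$, for integers $|j_t|\le MK$. For a given $z$, label schedule $Z$ of firm $p$ with

$$\Big(\big\lfloor(z_t-c_t^p(Z))^+/\eta_t\big\rfloor\Big)_{t=1}^T.$$

By narrowness, $(z_t-c_t^p(Z))^+$ varies by at most $2M\delta_t$ over the allowed schedules of $p$. For each $j$, the sum of the labels of the first $j$ firms thus takes at most $(m(2MK+2))^T$ values.

Up to a constant, $\Lambda(z,Y)$ is a sum of one term per firm. Dynamic programming over the firms therefore finds, for each attainable label sum, a plan maximizing $\Lambda(z,\cdot)$. Among all plans found, for all $z$, return one with largest $\Gamma$. This takes the stated time.

Let $Y^*$ be optimal. Some trial vector has $|z_t-P_t(Y^*)|\le\eta_t$ for every $t$. By (1), $|f_{c_t(Y^*)}(z_t)|\le(m+1)\eta_t$. The stored plan $Y$ with the same label sum then has $|f_{c_t(Y)}(z_t)|\le(2m+1)\eta_t$. It also has $\Lambda(z,Y)\ge\Lambda(z,Y^*)\ge\Gamma(Y^*)$. By (3),

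$$\Gamma(Y)\ge\Gamma(Y^*)-\sum_t\frac{(2m+1)^2\eta_t^2}{2b_t}\ge\Gamma(Y^*)-\frac{4\varepsilon}{9T}.\qquad\square$$

**Algorithm 1**

1. Let $\mathcal S_0$ be the set of all plans and $Y_0$ any plan. Put $\varepsilon_0=\sum_ta_t^2/(2b_t)+\sum_{p,t}F_t^p$.
2. For $\ell=0,1,\dots$, as long as $\varepsilon_\ell\ge1/Q$:
   - For each $t$, choose $\delta_t\in\{2^j:j\in\mathbb Z\}$ with $2b_t\varepsilon_\ell\le\delta_t^2\le8b_t\varepsilon_\ell$. Compute the $\delta_t$-cell $\mathcal K_t$ of $c_t(Y_\ell)$.
   - Put $\mathcal S_{\ell+1}=\{Y\in\mathcal S_\ell:c_t(Y)\in\mathcal K_t\text{ for all }t\}$ and $\varepsilon_{\ell+1}=\varepsilon_\ell/2$.
   - Maximize $\Gamma$ over $\mathcal S_{\ell+1}$ within error $\varepsilon_{\ell+1}$. Let $Y_{\ell+1}$ be the resulting plan or $Y_\ell$, whichever has larger $\Gamma$.
3. Return the profile induced by the last plan.

**Theorem 2** *For positive set-up and variable costs and nonnegative inventory costs, an exact pNE of the ULSG can be computed in time $(mT)^{O(T)}$ times a polynomial in the input length. In particular, the problem is polynomial for every fixed $T$.*

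**Proof.** The sets $\mathcal S_\ell$ are stored through their cells. By Lemma 3(b), each maximization in Algorithm 1 reduces to at most $(mn)^T$ applications of Lemma 4. There are $O(1+\log(Q\varepsilon_0))$ rounds, and all numbers have polynomial bit length. This gives the running time.

By (3) with $z=0$, every value of $\Gamma$ is at most $\sum_ta_t^2/(2b_t)$. Every value is also at least $-\sum_{p,t}F_t^p$, so $Y_0$ is optimal within $\varepsilon_0$. The sets $\mathcal S_\ell$ are nested, $Y_\ell\in\mathcal S_{\ell+1}$, and $\Gamma(Y_\ell)$ never decreases. The final plan $Y$ therefore satisfies

$$Y\in\mathcal S_\ell,\qquad\Gamma(Y)\ge\max_{\mathcal S_\ell}\Gamma-\varepsilon_\ell\qquad\text{for every }\ell.\tag{8}$$

For the last set the error is below $1/Q$, so $Y$ is an exact maximizer there.

Let $Y'$ arise from $Y$ by changing the schedule of one firm. If $Y'$ belongs to the last set, Lemma 1 shows that the deviation is not profitable.

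Otherwise $Y'\in\mathcal S_\ell\setminus\mathcal S_{\ell+1}$ for some $\ell$. One of the cells $\mathcal K_t$ of that round contains $c_t(Y)$ but not $c_t(Y')$. By Lemma 3(a), the margin of some rival in period $t$ changes by more than $\delta_t$. By Lemma 1 and (8), the gain from the deviation is at most

$$\varepsilon_\ell-\frac{\delta_t^2}{2b_t}\le0.$$

Hence $Y$ induces a pNE. □

## 7 Extensions

### 7.1 Stationary variable and inventory costs

The decreasing variable costs in Theorem 1 can be replaced by a uniform charge for storage.

**Corollary 1** *Finding a pNE is PLS-complete even if $C_t^p=H_t^p=1$ for all $p$ and $t$.*

**Proof.** Use these costs in the instance of Section 5.2, and replace $a_t$ by $a_t-(T-t)\ge1$. Supplying period $t$ from period $\tau$ now costs $1+t-\tau=(T+1-\tau)-(T-t)$. Thus $a_t$, all unit costs, $P_t$ and $R_t^p$ fall by the same amount, and (2) is unchanged. □

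### 7.2 A fixed number of firms

For completeness, we note that the recursion of Wagner and Whitin [15] can be run for all firms jointly.

**Proposition 2** *Under the assumptions of Theorem 2, a pNE can be computed in polynomial time for every fixed $m$.*

**Proof.** Once two set-up periods have passed, the difference between their supply costs no longer changes. At period $t$, record for each firm its cheapest set-up so far, or that it has none. There are at most $(T+1)^m$ records, each with $2^m$ choices of firms that set up next. The record determines $c_t$, so maximizing $\Gamma$ is a longest path problem in an acyclic network. A maximizer induces a pNE by Lemma 1. □

### 7.3 Optimal equilibria without variable costs

We use the selection criterion of [4, Section 6].

**Problem:** ZERO-COST SELECTION.
**Instance:** A ULSG with $C=H=0$, and integers $v^1,\dots,v^m,B$.
**Question:** Is there a pNE whose set $S$ of producing firms satisfies $\sum_{p\in S}v^p\ge B$?

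**Theorem 3** *ZERO-COST SELECTION is NP-complete.*

**Proof.** In a pNE, each firm sets up at most once. Let $n_t$ firms have entered by period $t$, and put $A_t=a_t^2/b_t$. There are two possibilities for period $t$.

- The price is positive. Each incumbent then sells $a_t/((n_t+1)b_t)$ and earns $r_t=A_t/(n_t+1)^2$. The best revenue for an additional entrant is $r_t/4$.
- The period is *flooded*: for each firm, its rivals alone drive the price to zero. This is possible exactly when $n_t\ge2$. Nobody can earn revenue, and we put $r_t=0$.

Given the entry times and flooded periods, all alternative entry times can be checked in polynomial time. So the problem is in NP.

We reduce from PARTITION with positive integers $w_1,\dots,w_n$ of total $W$, where $\max w_i\le2\min w_i$. This restriction preserves NP-hardness: double the length of an arbitrary instance by appending zeros, then add its total to every number.

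Put $T=n+1$, $w_{n+1}=w_1$ and $d_i=2n+i+1$. For $i\le n+1$, choose $a_i=1$ and $b_i=1/A_i$ so that

$$\frac{A_i}{d_i^2}-\frac{A_i}{(d_i+1)^2}=w_i.$$

Let $\rho_i=A_i/d_i^2$. Then $\rho_i=w_i(d_i+1)^2/(2d_i+1)>nw_i\ge W/2$. Put $G=\sum_{i=1}^{n+1}\rho_i-W/2$. The firms are as follows, and all unlisted set-up costs are prohibitive.

- Each of $2n+1$ *insiders* has set-up cost $G$ in period 1.
- One *outsider* has set-up cost $G/4$ in period 1.
- For $i\le n$, *item firm* $i$ has set-up cost $1+\rho_i-w_i$ in period $i$ and $1$ in period $i+1$.

Give the outsider value $-1$ and every other firm value $1$, and let $B=3n+1$. The target is met exactly when the outsider stays out and all other firms enter. In that case, let $\xi_i=1$ if item firm $i$ enters in period $i$, and $\xi_i=0$ otherwise. Put $\xi_{n+1}=0$. Then $n_i+1=d_i+\xi_i$, so $r_i=\rho_i-w_i\xi_i$ in every unflooded period.

Suppose a pNE meets the target. The insiders stay, so $\sum_tr_t\ge G$. The outsider stays out, so $\sum_tr_t\le G$. A flooded period $i$ would give $\sum_tr_t\le\sum_t\rho_t-\rho_i<G$. Hence no period is flooded, and $\sum_iw_i\xi_i=W/2$.

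Conversely, take a partition $\xi$ and the corresponding unflooded profile. Insiders and the outsider are indifferent between entering and staying out. Each item firm earns $\sum_{t>i}r_t-1\ge0$. An early item firm is indifferent to entering late. A late item firm would gain $\rho_i/4-(\rho_i-w_i)$ by entering early, which is nonpositive because $d_i/(d_i+1)\ge1/2$. The profile is thus a pNE that meets the target. □

## 8 Conclusions and open problems

Under the positive-cost assumptions of Section 3, finding a pNE is PLS-complete, and it becomes polynomial when either the number of periods or the number of firms is fixed. Table 1 compares these results with those of [4].

| Instances | Finding one pNE | Selecting an optimal pNE |
|---|---|---|
| $T=1$ | polynomial [4] | NP-hard [4] |
| any fixed $T$ | **polynomial** (Theorem 2) | NP-hard [4] |
| $C=H=0$ | polynomial [4] | **NP-hard** (Theorem 3) |
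| general | **PLS-complete** (Theorem 1) | NP-hard [4] |

*Table 1: Complexity of the ULSG.*

Three questions remain. The exponent in Theorem 2 grows with $T$, and we do not know whether this is necessary. We have not determined the complexity for unbounded $T$ when variable costs depend only on the firm and storage is free. Finally, Theorem 3 gives only weak NP-hardness, so it leaves room for a pseudo-polynomial algorithm.
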